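# How Many Misspecified Mappings Are Unavoidable? Minimax Rates for Mini-batch Partial Optimal Transport on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch transport plans contain *misspecified mappings*: pairs that the optimal plan of the full data does not match. Mini-batch partial optimal transport (m-POT) tries to remove them by transporting only a fraction $s$ of the mass. We determine how far this, or any other mini-batch rule, can succeed. Our data are two independent i.i.d. samples of size $n$ on the torus $\mathbb T^d$, $d\ge3$, with squared distance as cost. The densities are bounded above and below and have Sobolev smoothness $\beta\ge0$, and the population optimal map is $C^1$ and bi-Lipschitz. For large batch sizes $m\le n/4$, the minimax fraction of transported mass that is correct equals

$$\min\Big\{1,\frac{m^{1+\gamma}}{n}\Big\},\qquad \gamma=\frac{(d-2)\beta}{2\beta+d},$$

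up to a power of $\log n$. Partial transport attains this rate once its cost is recentred around an estimated map. For $\beta=0$, ordinary mini-batch OT already attains it. With the original cost and $s$ bounded away from one, m-POT can do much worse: on a smooth pair of distributions depending on $n$, its correct mass is smaller than that of mini-batch OT by a factor of $m$, up to logarithms.

## 1. Introduction

When an $n\times n$ cost matrix does not fit in memory, optimal transport (OT) is commonly solved between random subsets of size $m$, and the resulting plans are averaged. This is mini-batch OT (m-OT) (Fatras et al., 2020). The true partner of a point is usually absent from its batch, so most mappings of m-OT are misspecified. Fatras et al. (2021) proposed to dampen these mappings with unbalanced transport. Nguyen et al. (2022) proposed m-POT, which discards part of the mass instead.

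Nguyen et al. support the reduction of misspecified mappings with examples and experiments, while their theorems concern concentration. They observe that a small $s$ also discards correct mappings, and they leave the adaptive choice of $s$ open. This raises a quantitative question. If we may transport any part of a batch, selected by any procedure, how much of the transported mass can be correct?

**Contributions.** We answer this question for the quadratic cost on $\mathbb T^d$, $d\ge 3$, over the class of regular pairs in Definition 2, for large $m\le n/4$.

1. No mini-batch rule has a worst-case correct fraction above $m^{1+\gamma}/n$, up to logarithms. This includes rules that choose $s$ from the data and rules that transport an expected mass as small as $1/n$. For rules that keep a fixed share of the correct pairs available to them, the bound holds without logarithms.

2. Partial transport with a recentred cost matches this bound along the whole trade-off between transported and correct mass. Up to logarithms, an adaptive $s$ improves the minimax rate only when $(d-4)\beta>d$ and $m<\sqrt n$.

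3. The correct fraction of m-OT is of order $m/n$ throughout the class, so m-OT is minimax optimal up to logarithms when $\beta=0$. We also construct a smooth pair on which m-POT, with any adaptive $s$ bounded away from one, has correct mass at most $1/n$ up to logarithms.

**Organization.** Section 2 sets up the model. Section 3 states the minimax result, and Section 4 compares m-OT and m-POT with it. Section 5 discusses what remains open. The proofs are in the Supplement.

**Notation:** $|x-y|$ is the flat distance on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, or the Euclidean distance for points lifted to $\mathbb R^d$. The ball of radius $r$ around $x$ is $B_r(x)$, and $v_d$ is the volume of the Euclidean unit ball. We put $\|f\|_{H^\beta}^2=\sum_{\lambda\in\mathbb Z^d\setminus\{0\}}|\lambda|^{2\beta}|f_\lambda|^2$, where $f_\lambda$ are the Fourier coefficients. Wasserstein distances are denoted $W_2$ and $W_\infty$. The positive constants $c,C,m_0$ depend only on $d$ and $\beta$ unless indicated otherwise.

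## 2. Background

### 2.1 Mini-batch Rules and Misspecified Mappings

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent, where $\mu$ and $\nu$ have densities. Let $\sigma$ be the almost surely unique permutation minimizing $\sum_i|X_i-Y_{\sigma(i)}|^2$. A mapping $(i,j)$ is *correct* if $\sigma(i)=j$, and *misspecified* otherwise.

Batches are drawn uniformly without replacement. By exchangeability, we may take the batch to be $X_1,\dots,X_m,Y_1,\dots,Y_m$.

**Definition 1.** (Mini-batch Rule) A *rule* is a measurable, possibly randomized map from the batch to a matrix $\pi\in\mathbb R_+^{m\times m}$ whose row and column sums are at most $1/m$. It may depend on $m,n,d,\beta$. Its *transported mass* and *correct mass* are

$$S=\mathbb E\sum_{i,j\le m}\pi_{ij},\qquad R=\mathbb E\sum_{i,j\le m}\pi_{ij}\mathbf 1\{\sigma(i)=j\}.$$

The rule has *fixed mass* $s$ if $\sum_{ij}\pi_{ij}=s$ on every batch.

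The correct fraction is $R/S$. Averaging the plans of several batches changes neither $R$ nor $S$. Since $\sigma(i)$ is uniform, a batch contains $m^2/n$ correct pairs on average, and so

$$R\le\min\{S,\ m/n\}.\tag{1}$$

For a given cost matrix, $\mathrm{POT}_s$ minimizes the cost over the matrices of Definition 1 with total mass $s$. With cost $|X_i-Y_j|^2$, this rule is m-POT, and its case $s=1$ is m-OT. Inequality (1) leaves room for m-POT to reach a constant correct fraction by taking $s$ near $m/n$. We ask whether any rule can do so.

### 2.2 Regular Pairs of Distributions

**Definition 2.** (Regular Pairs) For $\beta\ge0$, the class $\mathcal P_\beta$ consists of the pairs $(\mu,\nu)$ on $\mathbb T^d$ such that:

- both densities take values in $[1/2,2]$ and have $H^\beta$ seminorm at most $1$;
- $\nu=T_\sharp\mu$ for a map $T=\mathrm{id}+\nabla u$ with $u\in C^2(\mathbb T^d)$ and $\frac12I\preceq DT\preceq2I$.

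The map $T$ is the optimal map. For $\beta=0$ the seminorm condition is automatic, so $\mathcal P_\beta\subset\mathcal P_0$.

**Related methods:** Boïté et al. (2026) and Jeon (2026) give Wasserstein rates for the expected m-OT plan in the semidiscrete setting. Work on matching recovery, such as Minasyan et al. (2023), assumes a correspondence planted in the data. Here the samples are independent, and the correspondence depends on points that the rule never sees.

The closest statistical result is the minimax rate

$$\epsilon=m^{-(\beta+1)/(2\beta+d)}$$

for estimating a smooth optimal map in $L^2$ (Hütter and Rigollet, 2021; Manole et al., 2024). That bound concerns an average over space, so it does not limit a partial rule, which chooses where to transport. We need a posterior bound at the locations the rule chooses, together with control of every edge of $\sigma$ (Lemma 3). Goldman et al. (2026), building on Goldman et al. (2021), control individual edges between uniform samples. Lemma 3 gives such control around a non-affine map near the identity.

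## 3. The Minimax Fraction of Correct Mappings

Throughout the paper, $d\ge3$, $\beta\ge0$ and $m_0\le m\le n/4$. Put

$$\gamma=\frac{(d-2)\beta}{2\beta+d},\qquad p^*=\min\Big\{1,\frac{m^{1+\gamma}}n\Big\}.$$

Note that $m^{1+\gamma}=\epsilon^{-d}$. Informally, a batch locates $T(X_i)$ within distance $\epsilon$, and a ball of that radius holds about $n\epsilon^d$ candidate partners.

### 3.1 A Limit for Every Rule

**Theorem 1.** *Fix any rule.*

*(a) There is a pair in $\mathcal P_\beta$, with $\nu$ uniform, on which*

$$R\le C(\log n)^{2d+1}\,\frac{m^{1+\gamma}}n\,S+Cn^{-9}.$$

*This remains true if the row and column constraints are weakened to $\sum_{ij}\pi_{ij}\le1$.*

*(b) For every $\eta\in(0,1)$ there is a pair in $\mathcal P_\beta$, with $\nu$ uniform, on which*

$$R\le C\eta^{-1-d/2}\,\frac{m^{1+\gamma}}n\,S+\eta\,\frac mn.$$

The proof is in Appendix B. Part (a) also covers unbalanced plans of mass at most one. It covers methods that pool several batches if $m$ counts all the points they see from each sample.

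By part (b) and (1), a rule that keeps a fixed share of the available correct mass $m/n$ on all of $\mathcal P_\beta$ must, on some pair, transport at least a constant multiple of

$$s^*=\max\{m^{-\gamma},\ m/n\}.$$

### 3.2 Recentred Partial Transportation

**Definition 3.** (Recentred m-POT) Let $0<s\le1$ and $m'=\lfloor m/2\rfloor$. Put $r=K(\epsilon+n^{-1/d})$ and $\rho=(c_1s/m)^{1/d}$, for a large constant $K$ and a small constant $c_1$.

1. From the batch points with indices above $m'$, compute the estimator $\hat T$ of Appendix C.
2. For $i\le m'$, put $Z_i=\hat T(X_i)+\xi_i$, where the $\xi_i$ are independent and uniform on $B_r(0)$.
3. Put $D_{ij}=\min\{|Z_i-Y_j|^2,\rho^2\}$ for $i,j\le m'$, and $D_{ij}=\rho^2$ otherwise.
4. Solve $\mathrm{POT}_{\bar s}$ with cost $D$ and $\bar s=\max\{s,1/m\}$. If $s<1/m$, erase the entries where $D_{ij}=\rho^2$.

**Theorem 2.** *For every $s\in(0,1]$ and every pair in $\mathcal P_\beta$, recentred m-POT satisfies*

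$$S\le s,\qquad R\ge c\min\{m/n,\ p^*s\}.$$

*If $s\ge1/m$, it has fixed mass $s$.*

Let $R^*(s)$ be the supremum of $\inf_{\mathcal P_\beta}R$ over rules that have $S\le s$ on all of $\mathcal P_\beta$. Let $R^*_{\rm fix}(s)$ be the same supremum over rules of fixed mass $s$.

**Corollary 1.** *For $1/n\le s\le1$,*

$$R^*(s)\approx\min\Big\{\frac mn,\ p^*s\Big\},\qquad R^*_{\rm fix}(s)\approx\min\Big\{\frac mn,\ p^*s,\ \frac{m^2}{n}s\Big\},$$

*where $\approx$ means that the ratio of the left side to the right lies in $[c,\ C(\log n)^{2d+1}]$.*

Both proofs are in Appendix C. The following three remarks hold up to logarithms.

**The role of $s$:** Lowering $s$ raises the best correct fraction until $s$ reaches $s^*$, where the fraction is $p^*$. Below $s^*$, correct and misspecified mass are lost in the same proportion.

**The role of $m$:** A constant correct fraction becomes possible at $m=n^{(2\beta+d)/(d\beta+d)}$. This exponent is $1$ at $\beta=0$ and decreases to $2/d$ as $\beta\to\infty$.

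**Choosing $s$ adaptively:** The two rates in Corollary 1 differ only if $p^*>m^2/n$, that is, only if $(d-4)\beta>d$ and $m<\sqrt n$. In that regime adaptivity multiplies the best correct fraction by $\min\{m^{\gamma-1},n/m^2\}$. The gain comes from returning nothing on most batches.

## 4. Comparison with m-OT and m-POT

**Theorem 3.** *On every pair in $\mathcal P_0$, m-OT satisfies $c\,m/n\le R\le m/n$.*

Thus m-OT finds a constant share of the correct pairs that its batch contains. Since $p^*=m/n$ when $\beta=0$, no method of discarding mass improves its worst-case correct fraction on $\mathcal P_0$ by more than logarithmic factors, in the range of Corollary 1.

**Theorem 4.** *Let $\eta\in(0,1)$ and $m_0(\eta)\le m\le n/4$. Let $\nu$ be uniform, and let $\mu$ have density $\prod_{l=1}^d(1-\kappa\cos2\pi x_l)$, where $\kappa=c/\log n$ and $c$ is small. This pair belongs to $\mathcal P_\beta$. On it, m-POT with any fraction $s\le1-\eta$, even one chosen from the batch, satisfies*

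$$R\le C_\eta(\log n)^{2d+1}/n.$$

The proofs are in Appendix D. For comparison, the constant plan $\pi_{ij}=s/m^2$ ignores the data and has $R=s/n$.

**Why recentring matters:** m-POT keeps pairs with small $|X_i-Y_j|$, whereas correct pairs have small $|T(X_i)-Y_j|$. In Example 1 of Nguyen et al. (2022), the displacement is orthogonal to both supports, so $|x-y|^2=1+|T(x)-y|^2$ and the two criteria agree. Theorem 4 shows that they can disagree even for nearly uniform densities.

## 5. Discussion

For regular pairs on $\mathbb T^d$, $d\ge3$, the largest worst-case gain in correct fraction over m-OT is $\min\{m^\gamma,n/m\}$, up to logarithms. The gain requires smoothness, and partial transport achieves it after recentring.

Our criterion is exact agreement with the full plan. The results therefore do not contradict the accuracy gains of m-POT in domain adaptation, where a match within the right class is already useful. We have not optimized the constants or the computation of $\hat T$, and our estimator uses $\beta$. Two questions remain: (i) the exact logarithmic factor in Theorem 1(a), and (ii) the case $d=2$, where we expect logarithms to determine the whole answer.

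---

# Supplement

Appendix A studies the full matching. Appendices B and C prove the two sides of the minimax result. Appendix D treats m-OT and m-POT.

## A. Properties of the Full Matching

### A.1 Preliminaries

A *potential* is a convex function $\varphi'$ on $\mathbb R^d$ such that $\varphi'-|x|^2/2$ is $\mathbb Z^d$-periodic. We write $\varphi=|x|^2/2+u$, so that $T=\nabla\varphi$. Comparing values at $x$ and $x\pm e_l$, and using $DT\succeq I/2$ for the second bound, gives

$$|y-x|_\infty\le\tfrac12\ \text{ for }y\in\partial\varphi'(x),\qquad|T(x)-x|_\infty\le\tfrac14.\tag{2}$$

We use four published facts.

- **(F1)** A coupling on $\mathbb T^d$ is optimal if and only if, for some potential $\varphi'$, each pair in its support has a lift with $y\in\partial\varphi'(x)$. This is Kantorovich duality; see Cordero-Erausquin (1999).
- **(F2)** For probability densities $f\ge1/2$ and $f'$, we have $W_2(f,f')\le C\|f-f'\|_{H^{-1}}$ (Peyre, 2018).
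- **(F3)** For $d\ge3$, the empirical measure of $n$ uniform points is within $W_\infty$ distance $C(\log n/n)^{1/d}$ of the uniform measure, with probability at least $1-Cn^{-10}$ (Shor and Yukich, 1991; García Trillos and Slepčev, 2015, Theorem 1.1).
- **(F4)** A convex $\Phi:\mathbb R^d\to\mathbb R$ with $|\partial\Phi(E)|=|E|$ for all Borel $E$ is a quadratic polynomial. This is the Jörgens–Calabi–Pogorelov theorem for weak solutions (Caffarelli and Li, 2003; Figalli, 2017).

The next lemma is standard; compare Li and Nochetto (2021) and Manole et al. (2024).

**Lemma 1.** *Let $(\mu,\nu)\in\mathcal P_0$, and let $\Gamma$ be an optimal coupling of probability measures $\mu',\nu'$. Then*

$$\int|y-T(x)|^2d\Gamma\le4\big(2W_2(\mu',\mu)+W_2(\nu',\nu)\big)^2.$$

*In particular, for every sample size $n$,*

$$\mathbb E|Y_{\sigma(1)}-T(X_1)|^2\le Cn^{-2/d}.\tag{3}$$

*Proof.* Let $G(x,y)$ be the minimum of $\varphi(x)+\varphi^*(y)-x\cdot y$ over the lifts of $y$. It equals half the squared torus distance plus a function of $x$ and a function of $y$. Hence $\Gamma$ minimizes $\int G$ among couplings of $\mu',\nu'$.

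Since $\frac12I\preceq D^2\varphi^*\preceq2I$, we have $\frac14|y-T(x)|^2\le G\le|y-T(x)|^2$. Thus $\int|y-T(x)|^2d\Gamma\le4W_2^2(T_\sharp\mu',\nu')$. The first claim follows because $T$ is 2-Lipschitz.

For (3), smooth $\mu$ and its empirical measure $\mu_n$ by the heat kernel at time $t=n^{-2/d}$. By (F2),

$$\mathbb EW_2^2(\mu_n,\mu)\le Ct+\frac Cn\sum_{\lambda\ne0}|\lambda|^{-2}e^{-8\pi^2t|\lambda|^2}\le Cn^{-2/d}.$$

The same holds for $\nu$. ∎

Let $\mathbb Q=\mathbb P(\,\cdot\mid\sigma(1)=1)$.

**Lemma 2.** *(a) Under $\mathbb Q$, each sample on its own has its original law, and $(X_1,Y_1)$ has the $\mathbb P$-law of $(X_1,Y_{\sigma(1)})$. The law $\mathbb Q$ is invariant under separate permutations of $X_2,\dots,X_n$ and of $Y_2,\dots,Y_n$.*

*(b) Let $M\le n/2$. Let $F\ge0$ be a function of $(X_i,Y_i)_{i\le M}$ that does not depend on $Y_1$, or does not depend on $X_1$. Then $\mathbb E_{\mathbb Q}F\le2\mathbb EF$.*

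*Proof.* Given one sample and the unordered set of the other, $\sigma$ is a uniform permutation. This gives the first sentence of (a). The stated permutations preserve both $\mathbb P$ and the event $\{\sigma(1)=1\}$.

For (b), suppose $F$ does not depend on $Y_1$. For $j>M$, swapping $Y_1$ and $Y_j$ gives $\mathbb E[F;\sigma(1)=j]=\mathbb E_{\mathbb Q}F/n$. Sum over these $j$. The other case is symmetric. ∎

### A.2 Control of Every Edge

**Lemma 3.** *There are $c_*\in(0,1/3)$ and $C_*$, depending only on $d$, with the following property. Let $0<\delta\le1/2$, and let $u\in C^2(\mathbb T^d)$ satisfy $\sup\|D^2u\|_{\rm op}\le\kappa\le c_*/\log(1/\delta)$. Put $T=\mathrm{id}+\nabla u$, let $\mu$ have density $\det DT$, and let $\nu$ be uniform. If $W_\infty(\mu',\mu)\le\delta$ and $W_\infty(\nu',\nu)\le\delta$, then every optimal coupling $\Gamma$ of $\mu',\nu'$ satisfies*

$$|y-T(x)|\le C_*\delta\log(1/\delta)\quad\text{on its support}.$$

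*Proof.* Note that $\kappa\le1/2$. Take a potential $\varphi'$ for $\Gamma$, and put

$$\psi=\varphi'-\varphi,\qquad w=\psi\circ T^{-1},\qquad A=\sup\{|y-T(x)|:y\in\partial\varphi'(x)\}.$$

Then $\psi$ is periodic and $A$-Lipschitz, and $A\le\sqrt d$ by (2). It suffices to bound $A$, and we may assume $A\ge\delta$.

**Step 1: oscillation of the gradient.** At points where $\varphi'$ is differentiable, define

$$\omega(x)=\sup\{|q-\nabla\varphi'(x)|:q\in\partial\varphi'(x'),\ |x'-x|\le\delta\}.$$

We claim that

$$\int_B\omega\le C\delta A^d\quad\text{for every ball }B\subset\mathbb R^d\text{ of radius }A.\tag{4}$$

Estimates of this type appear in Carlier et al. (2024).

Let $G\ge0$ be $\varphi'$ minus its tangent plane at $x$, and write $\Delta_vF(x)=F(x+v)+F(x-v)-2F(x)$. Convexity and the sub-mean-value inequality give

$$\delta\,\omega(x)\le\sup_{B_{2\delta}(x)}G\le C\delta^{-d}\int_{B_{4\delta}(x)}G=\frac C2\,\delta^{-d}\int_{|v|\le4\delta}\Delta_v\varphi'(x)\,dv.$$

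Take a cutoff $\chi\ge0$ equal to $1$ on $B$ and supported in the concentric ball $2B$, with $|D^2\chi|\le CA^{-2}$. On $6B$, the function $\varphi'=\varphi+\psi$ is within $CA^2$ of an affine function $L$. Hence, for $|v|\le4\delta$,

$$\int_B\Delta_v\varphi'\le\int\chi\,\Delta_v\varphi'=\int(\varphi'-L)\,\Delta_v\chi\le C\delta^2A^d.$$

This proves (4).

**Step 2: an approximate Laplace equation.** Glue the two $W_\infty$ couplings to $\Gamma$ and lift to $\mathbb R^d$. We obtain random points $x,x',y',y$ with

$$|x-x'|\le\delta,\qquad y'\in\partial\varphi'(x'),\qquad|y'-y|\le\delta.$$

Modulo $\mathbb Z^d$, the point $x$ has law $\mu$, and both $y$ and $z=T(x)$ are uniform. Since $\nabla w(z)=DT(x)^{-1}\nabla\psi(x)$,

$$|y-z|\le4A,\qquad|y-z-\nabla w(z)|\le\delta+2\kappa A+\omega(x).$$

For smooth periodic $\zeta$, put $\zeta_j(z)=\sup_{B_{4A}(z)}|D^j\zeta|$. Then $|\nabla\zeta(T(x))|$ is at most the average of $\zeta_1\circ T$ over $B_A(x)$. Fubini's theorem and (4) give $\mathbb E[|\nabla\zeta(z)|\,\omega(x)]\le C\delta\int_{\mathbb T^d}\zeta_1$. A Taylor expansion of the identity $\mathbb E[\zeta(y)-\zeta(z)]=0$ now yields

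$$\Big|\int_{\mathbb T^d}\nabla\zeta\cdot\nabla w\Big|\le C(\delta+\kappa A)\int_{\mathbb T^d}\zeta_1+CA^2\int_{\mathbb T^d}\zeta_2.\tag{5}$$

**Step 3: averages of $\nabla w$.** Let $g_t$ be the Euclidean heat kernel, with $t\ge A^2$. In (5), take for $\zeta$ the periodization of a translate of a first derivative of $g_t$. Then $\int_{\mathbb T^d}\zeta_j\le Ct^{-(j+1)/2}$, and so

$$\|\partial_t(g_t*\nabla w)\|_\infty\le C(\delta+\kappa A)t^{-1}+CA^2t^{-3/2}.$$

Fix $K\ge1$. Since $w$ is periodic, its oscillation is at most $CA$, so $\|g_{dK^2}*\nabla w\|_\infty\le CA/K$. Integrating over $K^2A^2\le t\le dK^2$ gives

$$A^{-1}\|g_{K^2A^2}*\nabla w\|_\infty\le C(\delta/A+\kappa)\log(1/\delta)+C/K.\tag{6}$$

**Step 4: compactness.** We argue in the manner of Avellaneda and Lin (1987). If the lemma fails, there is a sequence of instances with $(\delta/A+\kappa)\log(1/\delta)\to0$. In each, choose $y_0\in\partial\varphi'(x_0)$ with $|y_0-T(x_0)|\ge A/2$, and put

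$$\Phi_A(x)=\frac{\varphi'(x_0+Ax)-\varphi'(x_0)-A\,T(x_0)\cdot x}{A^2},\qquad\psi_A(x)=\frac{\psi(x_0+Ax)-\psi(x_0)}{A^2}.$$

The $\psi_A$ are 1-Lipschitz, and $\Phi_A=|x|^2/2+\psi_A+O(\kappa|x|^2)$. Along a subsequence, $\psi_A\to\Psi$ and $\Phi_A\to\Phi=|x|^2/2+\Psi$ locally uniformly.

Lift $\Gamma$ periodically to the graph of $\partial\varphi'$. Push it forward by $(x,y)\mapsto(x-x_0,\,y-T(x_0))/A$ and multiply its mass by $A^{-d}$. The marginals of the resulting measures converge vaguely to Lebesgue measure, because $\delta/A\to0$ and $\kappa\to0$. On their supports $|y-x|\le1+\kappa|x|$, so neither coordinate escapes to infinity while the other stays bounded.

A further subsequence therefore converges to a measure with Lebesgue marginals, supported on the graph of $\partial\Phi$. Almost every $y$ is a subgradient at no more than one point, so $|\partial\Phi(E)|=|E|$ for Borel $E$. By (F4), $\Phi$ is quadratic. As $\Psi$ is Lipschitz, $\Psi(x)=b\cdot x$ for some $b$. Moreover $|b|\ge1/2$, since $(y_0-T(x_0))/A\in\partial\Phi_A(0)$.

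On the other hand,

$$A^{-2}\big[w(T(x_0)+Az)-w(T(x_0))\big]=\psi_A(z)+O(\kappa|z|)\longrightarrow b\cdot z.$$

Passing to the limit in (6) gives $|b|\le C/K$ for every $K\ge1$, a contradiction. ∎

Suppose now that $\nu$ is uniform, $\mu$ has density $\det DT$, and $\sup\|D^2u\|_{\rm op}\le c_*/\log n$. Apply (F3) to the uniform samples $(T(X_i))$ and $(Y_j)$. Since $T^{-1}$ is 2-Lipschitz, Lemma 3 gives

$$\mathbb P\Big(\max_i|Y_{\sigma(i)}-T(X_i)|>r_n\Big)\le Cn^{-10},\qquad r_n=C(\log n)^{1+1/d}n^{-1/d}.\tag{7}$$

## B. Proof of Theorem 1

**The prior:** We use local perturbations of the potential, as Hütter and Rigollet (2021) do. Our parameters are continuous, and they move the image of every point in all $d$ directions.

Let $h=1/\lceil m^{1/(2\beta+d)}\rceil$. Partition $\mathbb T^d$ into cubes of side $h$ centred at the points $l\in h\mathbb Z^d/\mathbb Z^d$, and write $l(x)$ for the centre of the cube containing $x$. Fix $\chi\in C_c^\infty((-1,1)^d)$ equal to $1$ near $[-1/2,1/2]^d$. For a parameter $q\ge1$ and a small constant $c_0$, put $a=c_0h^\beta/q$ and

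$$u_\theta(x)=ah\sum_l\theta_l\cdot(x-l)\,\chi\big((x-l)/h\big).$$

Here the $\theta_l$ are independent and uniform on $[-1,1]^d$, and each term is extended periodically. Let $T_\theta=\mathrm{id}+\nabla u_\theta$, let $\mu_\theta$ have density $f_\theta=\det DT_\theta$, and let $\nu$ be uniform.

The supports have bounded overlap, so $\|D^2u_\theta\|_\infty\le Ca$ and $\|D^j(f_\theta-1)\|_\infty\le C_jah^{-j}$. Interpolation between $L^2$ and $H^{\lceil\beta\rceil}$ gives $\|f_\theta\|_{H^\beta}\le Cah^{-\beta}$. Hence $(\mu_\theta,\nu)\in\mathcal P_\beta$ when $c_0$ is small. On the cube with centre $l$,

$$T_\theta(x)=ah\,\theta_l+(\text{terms not involving }\theta_l),\qquad ah\ge c\epsilon/q.\tag{8}$$

For the rest of this proof, probabilities include the prior.

**Bound for the posterior:** Let $L_\theta=\prod_{i\le m}f_\theta(X_i)$, and let $U_l$ be $L_\theta$ divided by its average over $\theta_l$. Given the batch and the other parameters, $\theta_l$ has density $2^{-d}U_l$ on $[-1,1]^d$.

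Suppose $\theta'$ differs from $\theta$ only at $l$, and write $f_\theta/f_{\theta'}=1+b$. Then $|b|\le Ca$, the function $b$ vanishes outside a set of volume $(2h)^d$, and $\int bf_{\theta'}=0$. Since $qa\le c_0$ and $mh^{2\beta+d}\le1$,

$$(1+b)^q\le C,\qquad\int(1+b)^qf_\theta=\int(1+b)^{q+1}f_{\theta'}\le1+Cq^2a^2h^d\le1+C/m.$$

By Jensen's inequality, $U_l^q$ is at most the average of $(L_\theta/L_{\theta'})^q$ over $\theta'_l$. Condition on $\theta$ and $X_1$. Apply the first bound to the factor $i=1$, and the second to the remaining factors. This gives $\mathbb E\,U_{l(X_1)}^q\le C$, and therefore

$$\mathbb P(U_{l(X_1)}>t)\le Ct^{-q}.\tag{9}$$

**Bound for the correct mass:** Fix $r,t>0$. Call $(i,j)$ *plausible* if $|T_\theta(X_i)-Y_j|\le r$ and $U_{l(X_i)}\le t$. Given the batch and the other parameters, (8) shows that the first condition confines $\theta_{l(X_i)}$ to a set of volume at most $C(qr/\epsilon)^d$. The second condition caps its conditional density. So, for all $i,j\le m$,

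$$\mathbb P\big((i,j)\text{ is plausible}\mid\text{batch}\big)\le Ct(qr/\epsilon)^d.$$

The plan depends only on the batch and on independent randomness. Its expected mass on plausible pairs is therefore at most $Ct(qr/\epsilon)^d\bar S$, where a bar denotes the average over the prior.

Let $\alpha$ be the probability that $(1,\sigma(1))$ is not plausible. By (9),

$$\alpha\le\mathbb P\big(|Y_{\sigma(1)}-T_\theta(X_1)|>r\big)+Ct^{-q}.$$

This event is unchanged by permuting $Y_1,\dots,Y_n$, so it is independent of $\sigma(1)$. As $\pi_{ij}\le1/m$, correct pairs that are not plausible carry expected mass at most $\alpha m/n$. Thus

$$\bar R\le Ct(qr/\epsilon)^d\,\bar S+\alpha m/n.\tag{10}$$

If we only assume $\sum\pi_{ij}\le1$, a union bound gives (10) with $\alpha m$ as its last term.

**Choice of parameters:** For (a), take $q=10\log n$, $t=e$ and $r=r_n$. With $c_0$ small, (7) applies to every $\theta$. Then $\alpha\le Cn^{-10}$, and the coefficient of $\bar S$ is at most $C(\log n)^{2d+1}m^{1+\gamma}/n$.

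For (b), take $q=1$, $t=C/\eta$ and $r=C\eta^{-1/2}n^{-1/d}$. Then (3) gives $\alpha\le\eta$, and the coefficient of $\bar S$ is at most $C\eta^{-1-d/2}m^{1+\gamma}/n$.

Each claimed inequality holds on average over $\theta$, and hence for some $\theta$. ∎

## C. Proofs of Theorem 2 and Corollary 1

**The estimator:** We use a plug-in estimator, following Niles-Weed and Berthet (2022) and Manole et al. (2024). From $X_{m'+1},\dots,X_m$, form the empirical Fourier series $\tilde f$ truncated to $|\lambda|\le N=m^{1/(2\beta+d)}$. If $f$ is the density of $\mu$, then

$$\mathbb E\|\tilde f-f\|_{H^{-1}}^2\le CN^{d-2}/m+N^{-2\beta-2}\le C\epsilon^2.$$

Project $\tilde f$ in $H^{-1}$ onto the closed convex set of probability densities with values in $[1/2,2]$. This does not increase the error. Call the resulting measure $\hat\mu$, and define $\hat\nu$ in the same way. Let $\hat T$ be the optimal map from $\hat\mu$ to $\hat\nu$. By Lemma 1, (F2) and $\mu\le4\hat\mu$,

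$$\mathbb E|\hat T(X_1)-T(X_1)|^2\le C\epsilon^2.\tag{11}$$

*Proof of Theorem 2.* Call $(i,j)$ *close* if $D_{ij}<\rho^2$. Under $\mathbb P$, each pair is close with probability at most $2v_d\rho^d$. If $s\ge1/m$, the mass is exactly $s$. Otherwise only close pairs carry mass, so $S\le2v_dm\rho^d\le s$ for small $c_1$.

Let $\mathcal E_{ij}$ be the event that $(i,j)$ is close, no other close pair shares its row or column, and there are at most $\bar sm$ close pairs in all. We claim that $\pi_{ij}=1/m$ on this event.

At fixed mass, the plan maximizes $\sum\pi_{i'j'}(\rho^2-D_{i'j'})$. Suppose $\pi_{ij}<1/m$. Restrict $\pi$ to close pairs and raise this entry to $1/m$. The result satisfies the row and column constraints and has mass at most $\bar s$. It can be extended to mass $\bar s$, and it has a strictly larger objective. This proves the claim. By exchangeability,

$$R\ge\frac{m'^2}{mn}\,\mathbb Q(\mathcal E_{11}).$$

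Consider the following conditions, none of which involves $\xi_1$:

1. $|\hat T(X_1)-Y_1|\le r/2$.
2. No $Y_j$ with $2\le j\le m'$ is within $2\rho$ of $Y_1$.
3. No $Z_i$ with $2\le i\le m'$ is within $\rho$ of $Y_1$.
4. Fewer than $\lfloor\bar sm\rfloor$ close pairs have $i,j\ge2$.

By Lemma 2, (3) and (11), condition 1 fails with $\mathbb Q$-probability at most $C/K^2$. Conditions 2–4 do not involve $X_1$, so Lemma 2(b) applies to them. Conditions 2 and 3 fail with probability at most $Cm\rho^d\le Cc_1$. Condition 4 fails with probability at most $Cm^2\rho^d/\lfloor\bar sm\rfloor\le Cc_1$. For suitable $K$ and $c_1$, all four hold with probability at least $1/2$.

When they hold, $\mathcal E_{11}$ occurs as soon as $|Z_1-Y_1|<\rho$. By condition 1, this has probability at least $(\min\{\rho,r/2\}/r)^d$ over $\xi_1$. Since $nr^d\le C/p^*$,

$$R\ge c\,\frac mn\min\Big\{1,\frac{s}{mr^d}\Big\}\ge c\min\Big\{\frac mn,\ p^*s\Big\}.\qquad∎$$

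*Proof of Corollary 1.* The estimate for $R^*$ follows from (1), Theorem 1(a) and Theorem 2, because $n^{-9}\le p^*s$.

A rule of fixed mass $s$ earns nothing unless the batch contains a correct pair, which has probability at most $m^2/n$. Hence it also satisfies $R\le sm^2/n$. Theorem 2 gives the matching rule when $s\ge1/m$. When $s<1/m$, take the rule of mass $1/m$ and multiply its plan by $sm$. This gives $R\ge cs\min\{m^2/n,p^*\}$. ∎

## D. Proofs for m-OT and m-POT

### D.1 Proof of Theorem 3

Let $\mathcal M$ be the event that the optimal matching of the batch pairs $X_1$ with $Y_1$. By exchangeability, $R=(m/n)\,\mathbb Q(\mathcal M)$. We bound $\mathbb Q(\mathcal M)$ from below by a local modification, as in finite-energy arguments in percolation. We start with a slightly larger batch and delete a bounded number of pairs near $X_1$.

For a large constant $K$, put

$$\ell=Km^{-1/d},\qquad J=\lceil8v_d(90K)^d\rceil,\qquad M=m+J.$$

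Take $m_0$ so large that $M\le2m$ and $800\ell<1/4$. Let $\tau$ be the optimal matching of $X_2,\dots,X_M$ with $Y_2,\dots,Y_M$, and let $\varphi'$ be a potential for it. Call $X_i$ *accurate* if $|Y_{\tau(i)}-T(X_i)|\le\ell$.

**A likely event:** Let $\mathcal E$ be the event that the following hold, where $H$ is a further constant.

1. $|Y_1-T(X_1)|\le\ell$.
2. Every ball of radius $\ell$ centred in $B_{400\ell}(X_1)$ contains an accurate point.
3. Among $X_2,\dots,X_M$, at most $J$ lie in $B_{90\ell}(X_1)$ and at least $J$ lie in $B_{360\ell}(X_1)$.
4. At most $Hn/m$ of all $n$ source points lie in $B_{360\ell}(X_1)$, and at most $Hn/m$ of all $n$ target points lie in $B_{800\ell}(Y_1)$.

Condition 1 fails with $\mathbb Q$-probability at most $C/K^2$, by (3).

Conditions 2 and 3 do not involve $Y_1$. At the cost of a factor of two, we may bound their failure under $\mathbb P$, where $X_1$ is independent of the other points. By Chebyshev's inequality, condition 3 fails with probability at most $CK^{-d}$.

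For condition 2, place $C$ balls of radius $\ell/2$ around $X_1$ so that every ball in that condition contains one of them. Except with probability $CK^{-d}$, each of them holds at least $cK^d$ of the points $X_2,\dots,X_M$. By (3) at sample size $M-1$, the expected number of inaccurate points in $B_{402\ell}(X_1)$ is at most $C\ell^dM/K^2\le CK^{d-2}$. So condition 2 fails with probability at most $C/K^2$.

Condition 4 fails with $\mathbb Q$-probability at most $CK^d/H$, by Lemma 2(a) and Markov's inequality. Choosing $K$ and then $H$ large gives $\mathbb Q(\mathcal E)\ge1/2$.

**Deleting $J$ pairs:** Work on $\mathcal E$. Lift $X_1,Y_1$ to $x,y$ with $|y-T(x)|\le\ell$. For a lifted $X_i$, let $y_i\in\partial\varphi'(X_i)$ be a lift of its partner. By (2), accurate points satisfy $|y_i-T(X_i)|\le\ell$ in the Euclidean sense as well.

Let $x'\in B_{360\ell}(x)$ and $p\in\partial\varphi'(x')$, and let $e$ be a unit vector in the direction of $p-T(x')$. Choose an accurate $X_i\in B_\ell(x'+2\ell e)$. Monotonicity of $\partial\varphi'$ gives

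$$\ell\,|p-T(x')|\le(p-T(x'))\cdot(X_i-x')\le(y_i-T(x'))\cdot(X_i-x')\le7\ell\cdot3\ell.$$

Thus $|p-T(x')|\le21\ell$. In particular, $\varphi'-\varphi$ is $21\ell$-Lipschitz on $B_{360\ell}(x)$, and the source points in this ball have partners in $B_{800\ell}(y)$. For $|x'-x|=90\ell$ it follows that

$$\varphi'(x')-\varphi'(x)-y\cdot(x'-x)\ge\tfrac14(90\ell)^2-22\ell\cdot90\ell>0.$$

By convexity, the left side is positive whenever $|x'-x|\ge90\ell$. Therefore

$$\tilde\varphi(x')=\max\Big\{\varphi'(x'),\ \sup_{k\in\mathbb Z^d}\big[\varphi'(x+k)+(y+k)\cdot(x'-x-k)\big]\Big\}$$

is a potential that agrees with $\varphi'$ outside the balls $B_{90\ell}(x+k)$. It satisfies $y\in\partial\tilde\varphi(x)$, and $y_i\in\partial\tilde\varphi(X_i)$ for every $X_i$ outside those balls.

Delete the $J$ points among $X_2,\dots,X_M$ nearest to $X_1$, together with their $\tau$-partners. By condition 3 and (F1), the optimal matching of the remaining $m$ sources and $m$ targets pairs $X_1$ with $Y_1$. The deleted sources lie in $B_{360\ell}(X_1)$ and the deleted targets in $B_{800\ell}(Y_1)$.

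**Counting the deletions:** There are at most $(2m)^{2J}$ choices for the two deleted index sets. By the permutation invariance of $\mathbb Q$,

$$\mathbb Q(\mathcal E)\le(2m)^{2J}\,\mathbb Q\big(\mathcal M,\ \text{condition 4},\ X_i\in B_{360\ell}(X_1)\text{ and }Y_i\in B_{800\ell}(Y_1)\text{ for }m<i\le M\big).$$

Condition on the batch and on the two unordered sets of remaining points. This determines $\mathcal M$ and condition 4, and leaves the two remaining orders uniform and independent. Under condition 4, the $2J$ membership requirements have conditional probability at most

$$\Big(\frac{Hn/m}{n-m}\Big)^{2J}\le(2H/m)^{2J}.$$

Hence $\mathbb Q(\mathcal M)\ge\frac12(4H)^{-2J}$, a constant depending only on $d$. The upper bound is (1). ∎

### D.2 Proof of Theorem 4

The pair comes from $u(x)=\frac\kappa{4\pi^2}\sum_l\cos2\pi x_l$. For small $c$, it lies in $\mathcal P_\beta$ and satisfies (7). Since $T(x)-x=-\frac\kappa{2\pi}(\sin2\pi x_l)_l$,

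$$\mu\{x:|T(x)-x|\le t\}\le C(t/\kappa)^d.\tag{12}$$

Partition the torus into cubes of side $\ell$, where $1/\ell$ is an integer and $\ell$ is of order $C_\eta(\log m/m)^{1/d}$. Let $\mathcal G$ be the event that each cube holds at least $(1-\eta/2)m\ell^d$ of $X_2,\dots,X_m$, and at least that many of $Y_2,\dots,Y_m$. For $m\ge m_0(\eta)$, both densities are at least $1-\eta/8$. Chernoff's bound and Lemma 2(b) then give $\mathbb Q(\mathcal G^c)\le1/m$.

Let $V(s)$ be the value of $\mathrm{POT}_s$ on the batch. It is convex and nonnegative. On $\mathcal G$, transporting within cubes gives $V(1-\eta/2)\le d\ell^2$.

Suppose an optimal plan of mass $s\le1-\eta$ has $\pi_{11}>0$. Removing a small mass $t$ from this entry, and using convexity, shows that on $\mathcal G$

$$|X_1-Y_1|^2\le\frac{V(s)-V(s-t)}t\le\frac{V(1-\eta/2)-V(s)}{1-\eta/2-s}\le\frac{2d\ell^2}\eta.$$

This holds for all such $s$ at once, so it covers adaptive choices. The same argument applies to each $(i,j)$ after relabelling. Using Lemma 2(a), (7) and (12), we obtain

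$$R\le\frac mn\Big[\frac1m+\mathbb Q\big(|X_1-Y_1|\le C_\eta\ell\big)\Big]\le\frac mn\Big[\frac1m+Cn^{-10}+C\Big(\frac{C_\eta\ell+r_n}\kappa\Big)^d\Big]\le\frac{C_\eta(\log n)^{2d+1}}n.\qquad∎$$
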